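\documentclass[pre,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\cov{{\mathrm{cov}}}
\def\BM{{\mathsf B}}
\def\RM{{\mathsf R}}
\def\X{{\mathsf X}}
\def\Y{{\mathsf Y}}
\def\SC{{\mathsf C}}
\def\prob{{\mathbf P}}
\def\E{{\mathbf E}}
\newcommand{\head}[1]{\par\medskip\noindent{\bfseries\sffamily #1}\ }

\begin{document}

\title{Brownian forgery of statistical dependences from two increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wens's forgery theorem states that the covariance of two square-integrable real random variables $\X,\Y$, transformed by independent Brownian paths, has a positive probability of approximating their covariance under any prescribed bounded continuous transformations.
We give a short proof that involves no approximation of trajectories and rests on varying one increment of each path.
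It only requires $|\X|^{1/2}$, $|\Y|^{1/2}$, and $|\X\Y|^{1/2}$ to have finite means, which is exactly the condition for the averages defining this covariance to converge absolutely for almost all paths.
Under this condition it also shows that, for dependent variables, the covariance is almost surely nonzero and falls in every open interval with positive probability.
\end{abstract}

\maketitle

\section{INTRODUCTION AND OVERVIEW}

Besides its role as a model of diffusion, Brownian motion supplies a natural way of drawing a function at random.
In statistics this can be used to search for nonlinear relations between two real random variables $\X,\Y$: one transforms them by independent Brownian paths $\BM,\BM'$ and computes, at fixed paths, the \emph{stochastic covariance} $\cov[\BM(\X),\BM'(\Y)]$.
Up to normalization, its root mean square is the Brownian covariance of Sz\'ekely and Rizzo \cite{SR}.
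For variables with finite second moments they identified it with distance covariance, which vanishes precisely under independence \cite{SRB}.
First moments are in fact enough \cite{Lyons}, and similar measures can be built from other Gaussian processes \cite{KHSS}.

Wens \cite{Wens} examined the stochastic covariance before this averaging.
His main result, the \emph{forgery theorem of statistical dependences}, is that for square-integrable $\X,\Y$ it approximates any test covariance $\cov[f(\X),g(\Y)]$, with $f,g$ bounded and continuous, with positive probability.
The proof makes the paths imitate $f$ and $g$ on the whole real line.
It starts from L\'evy's forgery theorem on finite intervals, reaches long times by time inversion, joins the two regimes using the Markov property and a boundary-crossing law, and ends with an estimate of the covariance error.

Our starting point is that the theorem asks for the imitation of a single number, so nothing forces the paths to resemble $f$ and $g$.
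If $\X,\Y$ are independent, both covariances are zero.
If they are dependent, then some ramp function of $\X$ is correlated with some ramp function of $\Y$.
Now changing one increment of a Brownian path amounts to adding a multiple of a ramp.
The stochastic covariance is therefore an affine function of a suitable Gaussian increment of $\BM$, and the matching increment of $\BM'$ prevents the slope from vanishing.
A Gaussian variable can land in any interval, and this is the whole argument.

We know of no published proof other than that of Ref.~\cite{Wens}, although two shortcuts can be assembled from known theorems.
One replaces the extension of L\'evy's forgery by the support theorem for Gaussian measures \cite{Bogachev} in a weighted path space; it still needs growth bounds on the paths and a continuity estimate.
The other combines the conditional normality of the stochastic covariance with the theorems of Refs.~\cite{SR,SRB}; the difficulty then lies in their singular Fourier integrals.
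The proof below needs none of this.
Its tools are the Fubini-Tonelli theorem, bounded convergence, and the independence of uncorrelated jointly Gaussian variables.

Each ingredient has a history.
Measuring dependence by covariances of step functions goes back to Hoeffding \cite{Hoeffding}, and splitting off an increment is the basic step of L\'evy's construction of Brownian motion \cite{MP}.
Studying a Gaussian functional along lines is a standard method \cite{DLS}, and nonconstant variables in a Wiener chaos are known to have densities \cite{Shigekawa}.
Closest to our last step, Zhu and Xie \cite{ZX} and Boguslavskaya \cite{Bog} condition on one path to show that the time covariance of two Brownian motions is almost surely nonzero; in our setting this is the case where $\X=\Y$ is uniform on $[0,1]$.
Almost sure detection by a randomly drawn test function is also known for analytic families of functions \cite{Bierens,JSG}.
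What we add is the observation that two increments suffice to prove the forgery theorem, and that they do so under the weakest possible moment condition.

\section{MAIN RESULTS}\label{results}

We first state the results and explain how they fit together.
The proof is given in Section \ref{analysis} and does not depend on the appendices.

\subsection{Forgery of statistical dependences}

Let $\BM,\BM'$ be independent standard two-sided Brownian motions, i.e., centered Gaussian processes on $\mathbb R$ with continuous paths and autocorrelation
\be\label{auto} \E[\BM(t)\BM(u)]=\tfrac12\big(|t|+|u|-|t-u|\big)\, . \ee
The symbols $\prob$ and $\E$ always refer to the paths, whereas $\langle\cdot\rangle$ and $\cov$ refer to the real random variables $\X,\Y$ at fixed paths.
The stochastic covariance is thus
\be\label{defC} \SC=\langle\BM(\X)\BM'(\Y)\rangle-\langle\BM(\X)\rangle\langle\BM'(\Y)\rangle\, . \ee
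Our only assumption is the \emph{half-moment condition}
\be\label{half} \langle|\X|^{1/2}\rangle+\langle|\Y|^{1/2}\rangle+\langle|\X\Y|^{1/2}\rangle<\infty\, . \ee
By the Cauchy-Schwarz inequality it holds for $L_1$ variables, hence for the $L_2$ variables in the main statement of Ref.~\cite{Wens}.
Appendix \ref{moments} shows that it is also implied by the growth-function hypothesis of the strongest version given there, and that it is necessary for the three averages in Eq.~\eqref{defC} to converge absolutely almost surely (a.s.).

\head{Forgery theorem of statistical dependences.}
{\it Let $\X,\Y$ satisfy \eqref{half}, let $f,g$ be bounded Borel functions, and let $\varepsilon>0$. Then}
\be\label{forgery} \prob\big(\,|\SC-\cov[f(\X),g(\Y)]|<\varepsilon\,\big)>0\, . \ee

The functions $f,g$ will play almost no role, because the distribution of $\SC$ can only be of two kinds.

\head{Dichotomy theorem.}
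{\it Let $\X,\Y$ satisfy \eqref{half}. If they are independent, then $\SC=0$ a.s. If they are dependent, then for every Borel set $S\subset\mathbb R$ we have $\prob(\SC\in S)>0$ iff $S$ has positive Lebesgue measure.}

\medskip\noindent
The forgery theorem follows at once.
For independent variables, $\cov[f(\X),g(\Y)]=0$ and $\SC=0$ a.s., so the probability \eqref{forgery} equals one.
For dependent variables, take for $S$ the open interval of radius $\varepsilon$ centered at $\cov[f(\X),g(\Y)]$.

\subsection{Independence from one pair of paths}

The Brownian independence test of Ref.~\cite{Wens} says that dependent variables yield $\SC\neq0$ with positive probability.
Choosing $S=\{0\}$ in the dichotomy theorem raises this probability to one.

\head{Brownian independence test.}
{\it Under \eqref{half}, $\prob(\SC=0)$ equals one if $\X,\Y$ are independent and zero otherwise.}

\medskip\noindent
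In particular, under \eqref{half} the Brownian covariance $(\E[\SC^2])^{1/2}$ vanishes iff $\X,\Y$ are independent.
These statements concern exact covariances; we make no claim about the power of tests based on finite samples.

\section{MATHEMATICAL ANALYSIS}\label{analysis}

We now prove the dichotomy theorem, assuming \eqref{half} throughout.

\subsection{Existence and the independent case}

The value of a continuous path at time $t$ is jointly measurable in the path and in $t$.
Since $\E|\BM(t)|=k|t|^{1/2}$ with $k=\sqrt{2/\pi}$, Tonelli's theorem gives
\be\label{tonelli}\begin{split}
\E\langle|\BM(\X)|\rangle&=k\langle|\X|^{1/2}\rangle\, ,\\
\E\langle|\BM'(\Y)|\rangle&=k\langle|\Y|^{1/2}\rangle\, ,\\
\E\langle|\BM(\X)\BM'(\Y)|\rangle&=k^2\langle|\X\Y|^{1/2}\rangle\, .
\end{split}\ee
So the three averages in Eq.~\eqref{defC} a.s.\ converge absolutely, and by Fubini's theorem they are measurable functions of the paths (as observed in Appendix B of Ref.~\cite{Wens}).
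Absolute convergence persists when a path is shifted by a bounded continuous function or replaced by one.
All the covariances below are therefore a.s.\ defined, and may be expanded by bilinearity.

If $\X,\Y$ are independent, then so are $\BM(\X),\BM'(\Y)$ at fixed paths, and $\SC=0$ a.s.

\subsection{The dependent case}

\head{Two correlated ramps.}
For $a\in\mathbb R$ and $h>0$, consider the ramp
\be\label{ramp} r_{a,h}(t)=\frac1h\int_0^t\boldsymbol 1_{[a,a+h]}(u)\,\mathrm du\, . \ee
Up to an additive constant, it equals $0$ for $t\leq a$, equals $1$ for $t\geq a+h$, and is affine in between.
Covariance ignores additive constants, so bounded convergence yields
\be\label{limit} \lim_{h\downarrow0}\cov[r_{a,h}(\X),r_{b,h}(\Y)]=\cov[\boldsymbol 1_{\X>a},\boldsymbol 1_{\Y>b}]\, . \ee
The vanishing of the right-hand side for all $a,b$ is equivalent to independence.
As $\X,\Y$ are dependent, we can thus fix $a,b$, and $h>0$ such that $r=r_{a,h}$ and $s=r_{b,h}$ satisfy
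\be\label{c} c=\cov[r(\X),s(\Y)]\neq0\, . \ee

\head{Two independent increments.}
Let $\xi=\BM(a+h)-\BM(a)$ and $\eta=\BM'(b+h)-\BM'(b)$, which are centered Gaussian variables of variance $h$.
Define the remainders $\RM,\RM'$ by
\be\label{split} \BM=\xi\,r+\RM\, ,\qquad \BM'=\eta\,s+\RM'\, . \ee
By Eq.~\eqref{auto},
\be\label{regress} \E[\BM(t)\,\xi]=h\,r(t)\, , \ee
since both sides are continuous, vanish at $t=0$, and have slope one on $(a,a+h)$ and slope zero outside $[a,a+h]$.
Hence $\E[\RM(t)\,\xi]=0$ for all $t$.
Being jointly Gaussian, $\xi$ and the process $\RM$ are independent.
The same applies to $\eta$ and $\RM'$, so $\xi,\RM,\eta,\RM'$ are mutually independent.

\head{Conditioning.}
Inserting Eq.~\eqref{split} in the covariance gives
\be\label{affine} \SC=\mathsf A\,\xi+\mathsf D\, , \ee
where $\mathsf D=\cov[\RM(\X),\BM'(\Y)]$ and
\be\label{slope} \mathsf A=\cov[r(\X),\BM'(\Y)]=c\,\eta+\cov[r(\X),\RM'(\Y)]\, . \ee
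Given $\RM'$, the slope $\mathsf A$ is Gaussian with variance $c^2h>0$, so $\mathsf A\neq0$ a.s.
Next, $\mathsf A$ and $\mathsf D$ are functions of $(\RM,\BM')$, which is independent of $\xi$.
Given $(\RM,\BM')$, the variable $\SC$ is therefore Gaussian with mean $\mathsf D$ and variance $h\mathsf A^2>0$, and
\be\label{mixture} \prob(\SC\in S)=\E\int_S\frac{\exp[-(z-\mathsf D)^2/(2h\mathsf A^2)]}{\sqrt{2\pi h\mathsf A^2}}\,\mathrm dz\, . \ee
The integral is a.s.\ positive if $S$ has positive Lebesgue measure, and is zero otherwise.
This proves the dichotomy theorem, and with it all the theorems of Section \ref{results}.
\qed

\appendix

\section{SCOPE OF THE HALF-MOMENT CONDITION}\label{moments}

\head{Comparison with growth functions.}
In Appendix A of Ref.~\cite{Wens}, a \emph{growth function} is a positive continuous function $\phi$ on $t>0$ such that
\be\label{growth} \lim_{t\to\infty}\frac{\sqrt{t\log\log t}}{\phi(t)}=0\, . \ee
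The forgery theorem is stated there under the hypothesis that $\langle\phi(|\X|)\rangle$, $\langle\phi(|\Y|)\rangle$, and $\langle\phi(|\X|)\phi(|\Y|)\rangle$ are finite for some such $\phi$ (we allow any value $\phi(0)\geq0$).
By Eq.~\eqref{growth} there is a constant $K$ with $t^{1/2}\leq K[1+\phi(t)]$ for all $t\geq0$, so this hypothesis implies \eqref{half}.

The converse fails.
Take $\Y=\arctan\X$, where $\X>0$ has a density proportional to $t^{-3/2}(\log t)^{-1}(\log\log t)^{-5/4}$ at large $t$.
Then \eqref{half} holds, while $\langle\phi(\X)\rangle=\infty$ for every growth function.

\head{Necessity.}
{\it If the three averages in Eq.~\eqref{defC} converge absolutely a.s., then \eqref{half} holds.}

\head{Proof.}
We use the argument behind Jeulin's lemma \cite{Jeulin}.
Choose $N<\infty$ so that the event $\mathscr F=\{\langle|\BM(\X)\BM'(\Y)|\rangle\leq N\}$ has probability at least $3/4$, and let $\kappa>0$ be the median of $|\BM(1)\BM'(1)|$.
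For fixed $x,y$, scaling shows that $|\BM(x)\BM'(y)|\geq\kappa|xy|^{1/2}$ with probability at least $1/2$.
This event meets $\mathscr F$ with probability at least $1/4$, so
\be \E\big[\boldsymbol 1_{\mathscr F}\,|\BM(x)\BM'(y)|\big]\geq\tfrac14\kappa\,|xy|^{1/2}\, . \ee
Averaging over $(x,y)=(\X,\Y)$ and applying Tonelli's theorem gives $\langle|\X\Y|^{1/2}\rangle\leq4N/\kappa$.
The same argument with one factor removed bounds $\langle|\X|^{1/2}\rangle$ and $\langle|\Y|^{1/2}\rangle$.
\qed

\section{FORGERY OF TRAJECTORIES}\label{paths}

The intermediate theorems of Ref.~\cite{Wens} on the imitation of whole trajectories were not needed above.
They have their own interest, so we record that the strongest of them follows by splitting off finitely many increments instead of one.
This is the classical polygonal proof that Wiener measure has full support (see Exercise 1.8 in Ref.~\cite{MP}), carried out in a weighted norm.
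It uses the law of the iterated logarithm \cite{MP}, which states that a.s.
\be\label{lil} \limsup_{|t|\to\infty}\frac{|\BM(t)|}{\sqrt{2|t|\log\log|t|}}=1\, . \ee

\head{Extended forgery theorem.}
{\it Let $f$ be bounded and continuous with $f(0)=0$, let $\phi$ be a growth function, and let $\delta,T>0$. With positive probability, $|\BM(t)-f(t)|$ is less than $\delta$ for all $|t|\leq T$ and less than $\phi(|t|)$ for all $|t|\geq T$.}

\head{Proof.}
Let $w(t)$ equal $\delta$ for $|t|<T$, $\min[\delta,\phi(T)]$ for $|t|=T$, and $\phi(|t|)$ for $|t|>T$.
Then $m=\inf w>0$.
Writing $\|u\|=\sup_t|u(t)|/w(t)$, it suffices to show that $\prob(\|\BM-f\|<1)>0$.

Let $L_nu$ be the polygon that interpolates $u$ at the times $j/n$, $|j|\leq n^2$, and is constant beyond $\pm n$.
Put $\psi(\tau)=\sqrt{(\tau+3)\log\log(\tau+3)}$ for $\tau\geq0$.
If $u$ is continuous and $|u(t)|\leq K\psi(|t|)$ for all $t$, then $|u(t)-L_nu(t)|\leq2K\psi(|t|+1)$ for all $n$, and this bound is $o(w(t))$ as $|t|\to\infty$.
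Moreover $L_nu\to u$ uniformly on compact sets, so $\|u-L_nu\|\to0$.
This applies to $f$ and, by Eq.~\eqref{lil}, a.s.\ to $\BM$.
Fix $n$ such that
\be\label{third} \|f-L_nf\|<\tfrac13\, ,\qquad \prob\big(\|\BM-L_n\BM\|<\tfrac13\big)>0\, . \ee

We have $L_n\BM=\sum_j\xi_j\,r_{j/n,1/n}$, where the $\xi_j$ are the independent increments of $\BM$ over the grid cells.
By Eq.~\eqref{regress}, $\BM-L_n\BM$ is uncorrelated with these increments, hence independent of them.
They also determine the event that $|\BM-f|<m/3$ at every grid point.
This event has positive probability, because $\BM(0)=f(0)$ and the other grid values have a nondegenerate Gaussian distribution, and it implies $\|L_n\BM-L_nf\|<1/3$.
With positive probability it occurs together with the event in \eqref{third}, and the triangle inequality then gives $\|\BM-f\|<1$.
\qed

\medskip\noindent
The asymptotic forgery theorem of Ref.~\cite{Wens}, which keeps only the constraint for $|t|\geq T$ and allows $f(0)\neq0$, follows by applying this result to $f(t)\min(1,|t|/T)$.

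\end{document}
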